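# RSBN with Independent Error Sources: Factoring the Least Informative Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with stochastically bounded noises (RSBN) is minimax for symmetric noises that stay within $\pm\delta$ except with probability $\alpha$. We ask whether the minimax asymptotic variance falls when the bounded part of the noise is known to be a sum of independent symmetric errors, whose tolerances add up to $\delta$. For $\alpha=0$, up to four sources give no improvement, whatever their tolerances, while five equal sources do. The reason is that the squared-cosine law splits into four independent parts of arbitrarily prescribed widths. For every $0<\alpha<1$, two sources give no improvement, while four equal sources do. Three equal sources do so when $\alpha>\alpha_*\approx0.032$; for smaller positive $\alpha$, the case of three sources is not settled. With many small sources and $0<\alpha<1$, Huber's estimate becomes asymptotically minimax.

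*Key words:* Regression, Asymptotic Minimax Estimate, Fisher Information, Factorization of Distributions, Polynomials with Nonnegative Coefficients

## 1 Introduction

We study regression when a bound on the noise has been obtained by adding up tolerances. Huo and Ni derive their RSBN estimate from the single assumption $\text{Prob.}\{|\text{noise}|>\delta\}\le\alpha$, and illustrate it on round-off errors. Such a bound often arises as $\delta=\delta_1+\dots+\delta_k$, where $\delta_j$ limits the error of one stage of the measurement and the stages are independent. RSBN ignores the independence. Does it lose anything?

One would expect so, because independent errors tend to cancel. For a few sources, however, the loss is exactly zero. Without gross errors, any four independent sources can reproduce the least informative distribution, and five equal ones cannot. With gross errors, any two sources can do it, and four equal ones cannot. In the negative cases we construct a convex loss whose worst-case variance is smaller than that of RSBN.

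The least informative distribution itself is classical (Huber, 1974; Polyak and Tsypkin, 1980). The closest work on its factorization appears to be that of Lewis (1967), who decomposed the uniform law by digit expansions. Digit expansions split a uniform law into two parts of any widths, but no splitting into three equal parts exists. Our constructions instead distribute the zeros of a characteristic function among the sources. The difficulty is to keep every factor a positive measure while meeting each tolerance exactly.

Section 2 states the problem and the results. Section 3 relates minimaxity to the zeros and constructs the improved estimate. Sections 4 and 5 give the factorizations into four and two sources. Section 6 discusses Huber's estimate and related work, and Section 7 concludes. Three supporting arguments are in the appendices.

## 2 Formulation and Main Theoretical Results

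The model is $\mathbf y=A\mathbf x+\varepsilon$, with i.i.d. errors of density $f$. An M-estimate minimizes $\sum_i\rho(y_i-a_i^T\mathbf x)$. We call $\psi=\rho'$ a *score* if it is odd, nondecreasing, bounded, Lipschitz and not identically zero. Under the usual conditions (Huber, 1981, Chapter 7), the asymptotic covariance of the estimate is $V(\psi,f)(A^TA)^{-1}$, where
$$V(\psi,f)=\frac{\int\psi^2f}{(\int\psi'f)^2}.$$
Like Huo and Ni, we take $V$ as the criterion.

**Condition 2.1 (independent error sources)** *Let $0\le\alpha<1$ and $\delta_1,\dots,\delta_k\ge0$, with $\delta=\sum_j\delta_j>0$. The noise has a density, and its law is $(1-\alpha)G+\alpha H$. Here $H$ is any symmetric law, and $G$ is the law of $\xi_1+\dots+\xi_k$ for some independent symmetric variables with $|\xi_j|\le\delta_j$.*

For $k=1$, these are exactly the symmetric stochastically bounded noises that have a density. The minimax variance is
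$$V^*=\inf_\psi\sup_f V(\psi,f),$$
where $\psi$ ranges over scores and $f$ over Condition 2.1.

The RSBN parameters $\lambda\in(0,\pi/2]$ and $\beta$, which Huo and Ni denote by $\lambda_1$ and $\lambda_2$, are determined by
$$\alpha=\frac{\cos^3\lambda}{\lambda\sin\lambda+\cos\lambda},\qquad\beta=\lambda\tan\lambda. \tag{2.1}$$
Thus $\lambda$ decreases with $\alpha$, and $\alpha=0$ corresponds to $\lambda=\pi/2$. The least informative density is $f_0=(1-\alpha)g+\alpha h_0$, where
$$g(x)\propto\cos^2(\lambda x/\delta),\qquad|x|\le\delta, \tag{2.2}$$
and $h_0$ is the density proportional to $e^{-2\beta|x|/\delta}$ on $|x|>\delta$. The Fisher information of $f_0$ is $1/V_0$, where
$$V_0=\frac{\delta^2}{I_0},\qquad I_0=\frac{4\lambda^2\beta}{1+\beta}. \tag{2.3}$$
For $\alpha=0$ we have $f_0=g$ and $I_0=\pi^2$. The value $V_0$ is the guarantee of RSBN, so the question is whether $V^*=V_0$.

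**Theorem 2.2** *Let $\alpha=0$ and $k\le4$. For all tolerances $\delta_1,\dots,\delta_k$, there are independent symmetric variables with $|\xi_j|\le\delta_j$ whose sum has density $g$. Consequently $V^*=V_0=\delta^2/\pi^2$.*

**Theorem 2.3** *Let $0<\alpha<1$ and $k=2$. For all tolerances $\delta_1,\delta_2$, there are independent symmetric variables with $|\xi_j|\le\delta_j$ whose sum has density $g$. Consequently $V^*=V_0$, and RSBN is minimax.*

Let $t_1$ be the first positive zero of the characteristic function of $g$ when $\delta=1$. Let $\alpha_*\approx0.032$ be the value of (2.1) at the root of $\sqrt2\,\lambda=(3\pi/2)\cos\lambda$.

**Theorem 2.4** *If $\max_j\delta_j<\pi\delta/(2t_1)$, then $V^*<V_0$. In particular, $k$ equal tolerances give $V^*<V_0$ in each of these cases:*

- *$\alpha=0$ and $k\ge5$;*
- *$\alpha>0$ and $k\ge4$;*
- *$\alpha>\alpha_*$ and $k\ge3$.*

Hence the largest $k$ for which $V^*=V_0$ for all tolerances is **four** when $\alpha=0$, and **two** when $\alpha>\alpha_*$. It is two or three when $0<\alpha\le\alpha_*$.

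For the opposite extreme, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $\Delta>0$ and $V_H$ by
$$\frac{2\phi(\Delta)}\Delta-2\Phi(-\Delta)=\frac\alpha{1-\alpha},\qquad V_H=\frac1{(1-\alpha)(2\Phi(\Delta)-1)}.$$

**Theorem 2.5** *Fix $0<\alpha<1$ and put $\sigma^2=\sum_j\delta_j^2$. Along any sequence of tolerances with $\max_j\delta_j/\sigma\to0$, we have $V^*/\sigma^2\to V_H$. Huber's score with threshold $\Delta\sigma$ attains this limit.*

The first three theorems are established in Sections 4, 5 and 3, respectively, and the last in Appendix C. By scaling, we take $\delta=1$ in Sections 3–5.

## 3 Minimaxity and the Zeros of the Least Informative Distribution

This section has three parts.

- Reduction (Section 3.1): a factorization of $g$ implies $V^*=V_0$.
- Zeros (Section 3.2): we locate all zeros of the characteristic function of $g$.
- An improved score (Section 3.3): the first zero yields Theorem 2.4.

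### 3.1 Reduction to a Factorization

We follow the saddle-point argument of Huber (1964). Since $u^2/v\ge2u-v$ for $v>0$, every score satisfies
$$1/V(\psi,f)\ge\int(2\psi'-\psi^2)f. \tag{3.4}$$
For $\alpha>0$, the RSBN score is a multiple of
$$\psi_0(x)=\begin{cases}2\lambda\tan\lambda x,&|x|<1,\\2\beta\,\mathrm{sign}(x),&|x|\ge1.\end{cases}$$
The function $2\psi_0'-\psi_0^2$ equals $4\lambda^2$ on $|x|<1$ and $-4\beta^2$ on $|x|>1$. Under Condition 2.1, the right side of (3.4) is therefore at least
$$4(1-\alpha)\lambda^2-4\alpha\beta^2=I_0.$$
This gives $V^*\le V_0$. The same bound for $\alpha=0$ follows on letting $\alpha\downarrow0$, because the noise classes increase with $\alpha$.

In the other direction, integration by parts and the Cauchy–Schwarz inequality give $V(\psi,f)\ge1/I(f)$, where $I(f)$ is the Fisher information. If $g$ is the density of a sum allowed by Condition 2.1, we may take $f=f_0$. We have shown the following.

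**Lemma 3.1** *We always have $V^*\le V_0$. Equality holds if $g$ is the density of a sum of independent symmetric variables with $|\xi_j|\le\delta_j$.*

### 3.2 Zeros of the Characteristic Function

For $\alpha=0$, the characteristic function of $g$ is
$$\hat g(t)=\frac{\sin t}t\,\frac{\pi^2}{\pi^2-t^2}=\prod_{m\ge2}\Big(1-\frac{t^2}{\pi^2m^2}\Big), \tag{3.5}$$
so $t_1=2\pi$.

For $\alpha>0$, put $\gamma^2=2(\lambda^2+\beta^2)=2\lambda^2/\cos^2\lambda$. Direct integration gives
$$\hat g(t)\propto\frac{Q(t)}{t(t^2-4\lambda^2)},\qquad Q(t)=(t^2-\gamma^2)\sin t-2\beta t\cos t.$$
For $t>0$, let $\vartheta(t)\in(0,\pi)$ be the argument of $t^2-\gamma^2+2i\beta t$. Then $Q(t)$ is a positive multiple of $\sin(t-\vartheta(t))$, and
$$p(t):=-\vartheta'(t)=\frac{2\beta(t^2+\gamma^2)}{t^4-4\lambda^2t^2+\gamma^4}>0. \tag{3.6}$$
The denominator is the squared modulus of $t^2-\gamma^2+2i\beta t$. Thus $\vartheta$ decreases from $\pi$ to $0$, and $\vartheta(t)=O(1/t)$. The positive zeros of $Q$ are given by
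$$t_n=n\pi+\vartheta(t_n),\qquad n=0,1,2,\dots \tag{3.7}$$
Here $t_0=2\lambda$, because $4\lambda^2-\gamma^2+4i\beta\lambda=2(\lambda+i\beta)^2$.

For large $n$, compare $Q$ with $t^2\sin t$ on the circle $|t|=(n+\frac12)\pi$. By Rouché's theorem, $Q$ has $2n+3$ zeros inside. These are $0,\pm t_0,\dots,\pm t_n$, so all zeros are real and simple. Hadamard's theorem now gives the product below.

Finally, $t_1<3\pi/2$ is equivalent to $\vartheta(3\pi/2)<\pi/2$. This in turn is equivalent to $\gamma<3\pi/2$, that is, to $\alpha>\alpha_*$.

**Lemma 3.2** *For $0<\alpha<1$, we have $\hat g(t)=\prod_{n\ge1}(1-t^2/t_n^2)$, with $t_n$ as in (3.7). Moreover, $t_1<2\pi$, and $t_1<3\pi/2$ if and only if $\alpha>\alpha_*$.*

### 3.3 An Improved Score

Suppose $t_1\delta_j<\pi/2$ for all $j$. Independence and symmetry give
$$E\cos\Big(t\sum_j\xi_j\Big)=\prod_jE\cos(t\xi_j)\ge c_0:=\prod_j\cos(t_1\delta_j)>0,\qquad0\le t\le t_1. \tag{3.8}$$
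Define the odd function
$$h(x)=\frac1{2\cos^2\lambda x}\int_0^x\cos(t_1u)\cos^2(\lambda u)\,du,\qquad|x|<1.$$
The integral vanishes at $x=\pm1$, since $\hat g(t_1)=0$. When $\alpha=0$ it vanishes there to third order, and the denominator to second order. In all cases $h$ is therefore smooth on $[-1,1]$, with $h(\pm1)=0$. Let $\|h\|$ be its maximum modulus.

Put $\psi=2\lambda\tan\lambda x+\eta h$ on $(-1,1)$. Since $2h'-4\lambda\tan(\lambda x)h=\cos(t_1x)$, we obtain
$$2\psi'-\psi^2=4\lambda^2+\eta\cos(t_1x)-\eta^2h^2.$$
Choose $\eta>0$ so small that $\psi$ is increasing, the last expression is positive, and $\eta\|h\|^2<c_0$.

If $\alpha>0$, extend $\psi$ by its limits $\pm2\beta$. The result is a score. By (3.4) and (3.8),
$$1/V(\psi,f)\ge I_0+(1-\alpha)\,\eta\,(c_0-\eta\|h\|^2)>I_0$$
for every $f$ in Condition 2.1.

If $\alpha=0$, use the score equal to $r\psi(rx)$ on $[-1,1]$ and constant on each side of this interval, where $r<1$. The lower bound becomes $r^2(\pi^2+\eta c_0-\eta^2\|h\|^2)$, which exceeds $\pi^2$ for $r$ near $1$.

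Together with (3.5) and Lemma 3.2, this proves Theorem 2.4.

## 4 Four Sources without Gross Errors

In this section $\alpha=0$. Allowing zero tolerances, we may assume $k=4$. Sections 4.1 and 4.2 identify groups of zeros that give probability laws. Section 4.3 assigns these groups to the sources, Section 4.4 verifies the assignment, and Section 4.5 gives an example.

### 4.1 General Idea

For $E\subset\{2,3,\dots\}$, put
$$\Pi_E(t)=\prod_{m\in E}\Big(1-\frac{t^2}{\pi^2m^2}\Big).$$
Call $E$ a *block of width $w$* if $\Pi_E$ is the characteristic function of a symmetric variable bounded by $w$ in absolute value.

A finite or countable disjoint union of blocks with summable widths is again a block, and the widths add. To see this, sum the corresponding independent variables. By (3.5), it suffices to partition $\{2,3,\dots\}$ into blocks and assign them so that source $j$ receives total width at most $\delta_j$.

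Write $[r;M]=\{m\ge1:m\equiv\pm r\bmod M\}$. Comparing zeros in Hadamard's theorem gives
$$\Pi_{[r;M]}(t)=\frac{\cos(2t/M)-\cos(2\pi r/M)}{1-\cos(2\pi r/M)}\quad(0<r<M/2),\qquad\Pi_{[M/2;M]}(t)=\cos(t/M).$$
Associate with these two kinds of classes the polynomials $1-2\cos(2\pi r/M)z+z^2$ and $1+z$.

For a union $E$ of distinct classes modulo $M$, let $W$ be the product of their polynomials, and let $d$ be its degree. Then $W$ is palindromic, and
$$\Pi_E(t)=z^{-d/2}W(z)/W(1),\qquad z=e^{2it/M}.$$
If the coefficients of $W$ are nonnegative, they are proportional to symmetric probabilities on the points $(2j-d)/M$, $0\le j\le d$.

**Lemma 4.1** *If $W$ has nonnegative coefficients, then $E$ is a block of width $d/M$.*

### 4.2 Six Kinds of Blocks

Let $N$ run through powers of two. Define
$$B_N=[N;2N]\quad(N\ge2),\qquad P_N=[N-1;2N]\quad(N\ge4).$$
The set $B_N$ consists of the odd multiples of $N$, and $P_N$ of their neighbors. Every odd $m\ge3$ has exactly one neighbor divisible by four, so these sets partition $\{2,3,\dots\}$.

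We split $P_N$ in two ways, $P_N=L_N\cup R_N=L_N'\cup R_N'$, where
$$L_N=[N-1;4N],\qquad R_N=[N+1;4N],$$
$$L_N'=[N-1;8N]\cup[3N-1;8N],\qquad R_N'=[N+1;8N]\cup[3N+1;8N].$$
Put $s=\sin(\pi/(4N))$ and
$$W_\pm(z)=1\pm2\sqrt2\,sz+4s^2z^2\pm2\sqrt2\,sz^3+z^4.$$
For $N\ge4$, multiplying the polynomials of the classes gives Table 1.

*Table 1. The blocks, with widths in units of $1/(4N)$.*

| Set | $M$ | $W(z)$ | Width |
|---|---|---|---|
| $B_{2N}$ | $4N$ | $1+z$ | $1$ |
| $P_N$ | $2N$ | $1+2\cos(\pi/N)z+z^2$ | $4$ |
| $R_N$ | $4N$ | $1+2\sin(\pi/(2N))z+z^2$ | $2$ |
| $L_N\cup B_{2N}$ | $4N$ | $(1+z)\big(1-2\sin(\pi/(2N))z+z^2\big)$ | $3$ |
| $R_N'$ | $8N$ | $W_+(z)$ | $2$ |
| $L_N'\cup L_{2N}\cup B_{4N}$ | $8N$ | $(1+z)(1-2sz+z^2)W_-(z)$ | $7/2$ |

Only the fourth and sixth rows need a check of signs. In the fourth, both middle coefficients equal $1-2\sin(\pi/(2N))>0$.

In the sixth, put $b=2\sqrt2\,s$ and $c=1-2s$. The first four coefficients are
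$$1,\qquad c-b,\qquad c(1-b)+4s^2,\qquad1-b(1+c)+4s^2c,$$
and the other four repeat them in reverse order. Since $s<0.2$, we have
$$b<0.57,\qquad c>0.6,\qquad b(1+c)=4\sqrt2\,s(1-s)<0.91.$$
All coefficients are therefore positive.

**Lemma 4.2** *Each set in Table 1 is a block of the stated width. In addition, $B_2$ and $B_4$ are blocks of widths $1/4$ and $1/8$.*

### 4.3 Assigning the Blocks

The *capacity* of a source is its tolerance minus the widths it has received. At *stage $N$*, the unassigned sets are $P_N,P_{2N},\dots$ and $B_{2N},B_{4N},\dots$. We maintain the following property of the ordered capacities, in units of $1/(4N)$:
$$x_1\ge x_2\ge x_3\ge x_4\ge0,\qquad\sum_jx_j=10,\qquad x_1\ge3. \tag{4.9}$$

One rule is used twice. Suppose four nonnegative capacities sum to $6$, and a block of width $1$ must be placed. Give it to the second largest capacity if that is at least $1$, and otherwise to the largest. In the first case the largest capacity, which is at least $3/2$, is untouched. In the second case it exceeded $3$. Either way, a capacity of at least $3/2$ remains. We call this the *unit rule*.

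**Algorithm for Four Sources**

1. **Start.** Give $B_2$ to a source with $\delta_j\ge1/4$. In units of $1/8$, the capacities now sum to $6$. Place $B_4$ by the unit rule, and set $N=4$.

2. **Repeat.** Order the capacities as in (4.9), and form $\mathbf x'=(x_1-3,\ x_2-2,\ x_3,\ x_4)$.

   (a) If $x_1\ge4$, give $P_N$ to source 1 and place $B_{2N}$ by the unit rule. Go to stage $2N$.

   (b) If $x_1<4$ and some entry of $\mathbf x'$ is at least $3/2$, give $L_N\cup B_{2N}$ to source 1 and $R_N$ to source 2. Go to stage $2N$.

   (c) Otherwise, give $L_N'\cup L_{2N}\cup B_{4N}$ to source 1, $R_N'$ to source 2, $R_{2N}$ to source 3 and $B_{2N}$ to source 4. Go to stage $4N$.

### 4.4 Analysis

After the start, and after move (a), the capacities sum to $5$ and the largest is at least $3/2$. Halving the unit gives (4.9).

If $x_1<4$, then $x_2>2$, so $\mathbf x'$ is nonnegative and sums to $5$. In move (b) the new capacities are $\mathbf x'$, and halving the unit again gives (4.9).

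In move (c), every entry of $\mathbf x'$ is below $3/2$, and hence every entry exceeds $1/2$. Also $x_1'<1$, so the last three entries sum to more than $4$, and each of them exceeds $1$. The new capacities are
$$(x_1'-\tfrac12,\ \ x_2',\ \ x_3'-1,\ \ x_4'-1).$$
They are nonnegative, their sum is $5/2$, and the second exceeds $1$. Dividing the unit by four gives (4.9).

The algorithm thus continues indefinitely without exceeding any tolerance. The smallest integer unassigned at stage $N$ is $N-1$, so every integer $m\ge2$ is assigned exactly once. By Section 4.1 and Lemma 3.1, Theorem 2.2 follows.

### 4.5 An Illustrative Example: Equal Tolerances

When every $\delta_j=1/4$, there is also a solution in closed form. Let one source equal $\pm1/4$ with equal probabilities. Let the other three have densities proportional to
$$(\cos2\pi x)^{-1/2},\qquad1,\qquad(\cos2\pi x)^{1/2}\qquad\text{on }|x|<1/4.$$
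By Cauchy's beta integral, the density proportional to $(\cos2\pi x)^\nu$ has characteristic function proportional to
$$\frac1{\Gamma(1+\frac\nu2+\frac t{4\pi})\,\Gamma(1+\frac\nu2-\frac t{4\pi})}.$$
The four sources therefore supply the zeros $\pi m$ with $m\in\{2,6,\dots\}$, $\{3,7,\dots\}$, $\{4,8,\dots\}$ and $\{5,9,\dots\}$, respectively. Their product is (3.5).

No solution with $k\ge2$ can have identically distributed sources, because the zeros of $\hat g$ are simple.

## 5 Two Sources with Gross Errors

Now let $0<\alpha<1$. The zeros (3.7) are no longer equally spaced, so the polynomials of Section 4 are not available.

### 5.1 General Idea

For $N=1,2,4,\dots$, define
$$F_N(t)=\prod_{j\ge1}\big(1-t^2/t_{(2j-1)N}^2\big).$$
By Lemma 3.2, $\hat g=\prod_NF_N$. We will show that $F_N$ is the characteristic function of a symmetric variable bounded by $a=1/(2N)$. The binary expansion of $\delta_1$ then tells us which factors to give to source 1. The remaining factors have total width $\delta_2$.

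Fix $N$, and write
$$s_j=(2j-1)N\pi,\qquad\tau_j=t_{(2j-1)N}=s_j+d_j.$$
The $s_j$ are the positive zeros of $\cos(at)$. The shifts $d_j=\vartheta(\tau_j)$ decrease, lie in $(0,\pi)$, and are $O(1/j)$. By Lemma B.1 in Appendix B, it suffices to prove
$$K(x):=\sum_{j\ge1}\int_{s_j}^{\tau_j}\sin(ux)\,du\ge0,\qquad0<x\le a. \tag{5.10}$$

### 5.2 Positivity

Fix $x\in(0,a]$, and put $y=N\pi x\le\pi/2$. We use the identity
$$\sin y\sum_{j=1}^J\sin\big((2j-1)y+vx\big)=\sin(Jy)\sin(Jy+vx)=:w_J(v).$$
Substitute $u=s_j+v$ in (5.10), and interchange sum and integral. Since $|w_J|\le1$, dominated convergence shows that the series converges and that
$$K(x)\sin y=\sum_{J\ge1}\int_{d_{J+1}}^{d_J}w_J(v)\,dv. \tag{5.11}$$

Call $J$ *exceptional* if the open interval $(Jy,(J+1)y)$ contains a multiple $\ell\pi$. In (5.11) we have $0<vx<y$, so $w_J\ge0$ unless $J$ is exceptional. Because $y\le\pi/2$, the index $1$ is not exceptional, and two consecutive indices cannot both be exceptional. It is therefore enough to show that each exceptional term, added to its predecessor, is nonnegative.

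Let $J$ be exceptional. Match $t\in[\tau_J,\tau_{J+1}]$ with $t'\in[\tau_{J-1},\tau_J]$ by requiring
$$t-\vartheta(t)=t'-\vartheta(t')+2N\pi.$$
Put $v=\vartheta(t)$ and $v'=\vartheta(t')$. Then $v<v'$ and $t'<t<t'+2N\pi$. With $t-\vartheta(t)$ as the variable of integration, the Jacobian is $q=p/(1+p)$, where $p$ is given by (3.6). So we need
$$w_{J-1}(v')\,q(t')+w_J(v)\,q(t)\ge0. \tag{5.12}$$

Only the case $w_J(v)<0$ requires proof. In that case $u=\ell\pi-Jy$ satisfies $0<u<vx<v'x<y$. With $\kappa=y-v'x$, we have
$$|w_J(v)|=\sin u\,\sin(vx-u)\le\sin u\,\sin(y-u-\kappa),$$
$$w_{J-1}(v')=\sin(y+u)\sin(u+\kappa)\ge\sin(y-u)\sin(u+\kappa).$$
The cotangent is convex on $(0,\pi/2)$, and $2\cot(y/2)\ge\pi/y$. Hence
$$\log\frac{w_{J-1}(v')}{|w_J(v)|}\ge\int_0^\kappa\big[\cot(u+r)+\cot(y-u-r)\big]\,dr\ge\frac{\pi\kappa}y=\pi-\frac{v'}N.$$
On the other hand, $q(t)/q(t')\le\max\{1,\,p(t)/p(t')\}$, and Appendix A shows that
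$$p(t)/p(t')\le\exp(\pi-v'/N). \tag{5.13}$$
These inequalities give (5.12), and therefore (5.10).

**Proposition 5.1** *For $0<\alpha<1$ and $\delta=1$, $g$ is the density of a sum of independent symmetric variables bounded by $1/2,1/4,1/8,\dots$, respectively.*

With the binary expansion of $\delta_1$ and Lemma 3.1, this establishes Theorem 2.3.

## 6 Discussion

### 6.1 RSBN vs. Huber's Estimate

Huo and Ni compare their estimate with Huber's by simulation. Theorems 2.3 and 2.5 place the two in one family of minimax problems. For $0<\alpha<1$, RSBN is exactly minimax with one or two sources, and Huber's estimate is minimax in the limit of many small sources. Theorem 2.4 gives cases in which RSBN ceases to be minimax, but it does not determine $V^*$ in those cases.

### 6.2 Other Theoretical Results

For $\alpha=0$, the inequality of Stam (1959), least squares and the squared-cosine bound give
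$$\frac{\sum_j\delta_j^2}{\pi^2}\le V^*\le\min\Big\{\sum_j\delta_j^2,\ \frac{\delta^2}{\pi^2}\Big\}.$$
For four equal sources, the two sides differ by a factor of four. Theorem 2.2 shows that the upper bound is exact for every $k\le4$.

Ordentlich (2006) solved an analogous problem for entropy. Among sums of independent symmetric variables on $[-1,1]$, the entropy is largest when one variable is uniform and the others are $\pm1$.

For Fisher information, Bobkov, Chistyakov and Götze (2014) study finiteness and convergence along sums. Brazitikos, Rapaport and Tkocz (2026) give lower bounds in terms of cumulants. We are not aware of an earlier determination of the minimum under separate bounds on the summands. Theorem 2.5 combines Huber (1964) with standard central limit arguments of this kind.

Factors with nonnegative coefficients of a given polynomial are studied by Barnard, Dayawansa, Pearce and Weinberg (1991), and by Evans and Greene (1991). The use of binary digits in Sections 4 and 5 goes back to the factorizations of the uniform law (Lewis, 1967). Lemma B.1 adapts the familiar device of proving positivity through a logarithm.

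### 6.3 Three Sources

For $0<\alpha\le\alpha_*$, we have not decided whether $V^*=V_0$ for all triples of tolerances. The first-zero condition of Theorem 2.4 does not apply to any triple in this range. The construction of Section 5 supplies only one factor of each binary width, which is not enough for three arbitrary tolerances.

## 7 Conclusion

Knowing that a bounded noise consists of independent symmetric parts need not improve the minimax variance. Without gross errors, this knowledge has no value for up to four sources, and the number four is sharp. With gross errors, it has no value for two sources, and the number two is sharp for $\alpha>\alpha_*$. In both cases, the least informative distribution can be assembled from independent errors that meet the prescribed tolerances exactly.

## A Details for Proving (5.13)

We have $t_1\le t'<t<t'+2N\pi$, and $t'>\pi>2\lambda$. Put $T=t^2-2\lambda^2$ and $C=4\lambda^2+2\beta^2$. Then (3.6) becomes
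$$p(t)=\frac{2\beta(T+C)}{T^2+2\beta^2C}.$$
The denominator increases for $T\ge0$, and the whole fraction decreases for $T\ge\beta^2$. Since $1+\beta^2/C<3/2$, it follows that
$$\frac{p(t)}{p(t')}\le\min\Big\{\frac32,\ \frac{t^2+\gamma^2}{t'^2+\gamma^2}\Big\}. \tag{A.1}$$
This proves (5.13) unless $N=1$ and $\omega:=\pi-v'<\log(3/2)<0.41$.

In that remaining case, $t'\ge\pi+v'>5.8$. Hence
$$t^2-t'^2<2\pi(2t'+2\pi)<20t'.$$
By the definition of $\vartheta$, we have $\gamma>t'$ and
$$\frac{2\beta t'}{\gamma^2-t'^2}=\tan\omega<0.44.$$
Thus $2\beta t'<0.88\beta^2+0.88\lambda^2-0.44t'^2<0.88\beta^2$, which gives $\beta>13$. Consequently
$$\omega\ge\sin\omega=\frac{2\beta t'}{(t'^4-4\lambda^2t'^2+\gamma^4)^{1/2}}\ge\frac{2\beta t'}{t'^2+\gamma^2}>\frac{t^2-t'^2}{t'^2+\gamma^2}.$$
Now (A.1) gives $p(t)/p(t')\le1+\omega\le e^\omega$, as required.

## B A Lemma Regarding the Products in Section 5.1

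**Lemma B.1** *Let $a>0$, $s_j=(2j-1)\pi/(2a)$ and $\tau_j=s_j+d_j$, where $0\le d_j=O(1/j)$. Suppose the series (5.10) converges to a nonnegative value at each $x\in(0,a]$. Then $\prod_j(1-t^2/\tau_j^2)$ is the characteristic function of a symmetric law on $[-a,a]$.*

**Proof.** Consider
$$F^{(J)}(t)=\cos(at)\prod_{j\le J}\frac{1-t^2/\tau_j^2}{1-t^2/s_j^2}.$$
By partial fractions, this is a linear combination of $\cos(at)$ and the functions $\cos(at)/(s_j^2-t^2)$. Each of the latter is a multiple of $\int_{-a}^a\cos(s_jx)e^{itx}dx$. So $F^{(J)}$ is the Fourier transform of an even signed measure on $[-a,a]$, of total mass one. Translate it to a measure $\mu_J$ on $[0,2a]$.

Let $K_J$ be the $J$th partial sum of (5.10), defined for all $x>0$. Put $C_J=\prod_{j\le J}s_j^2/\tau_j^2$. For $r>0$,
$$\log\frac{\tau_j^2+r^2}{s_j^2+r^2}=2\int_0^\infty e^{-rx}\int_{s_j}^{\tau_j}\sin(ux)\,du\,dx.$$
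The Laplace transform of $\mu_J$ is $e^{-ar}F^{(J)}(ir)$. By uniqueness of Laplace transforms,
$$\mu_J=\frac{C_J}2\,(D_0+D_{2a})*\sum_{n\ge0}\frac{(2K_J)^{*n}}{n!}, \tag{B.1}$$
where $D_x$ is the unit mass at $x$, and the term $n=0$ is $D_0$.

On $[0,2a]$, the $j$th term of $K_J$ is $d_j\sin(s_jx)+O(d_j^2)$. These sines are orthogonal on $[0,2a]$, and $\sum_jd_j^2<\infty$. Hence $K_J$ converges in $L^2[0,2a]$, and so in $L^1[0,2a]$. Its limit agrees with $K$ almost everywhere on $(0,a]$. Also, $C_J$ has a positive limit.

By (B.1), $\mu_J$ converges in total variation to a measure $\mu$ on $[0,2a]$. This measure has mass one and is symmetric about $a$. Its restriction to $[0,a]$ involves only the values of $K$ on $[0,a]$, so it is nonnegative there. By symmetry, it is nonnegative everywhere. Finally, $F^{(J)}$ converges pointwise to the stated product. □

## C Details for Proving Theorem 2.5

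By scaling, assume $\sigma=1$. Let $\psi_H$ be the identity clipped at $\pm\Delta$. Huber (1964) gives a symmetric law $H_*$, carried by $|x|\ge\Delta$, such that the density $f_H$ of $(1-\alpha)N(0,1)+\alpha H_*$ satisfies
$$V(\psi_H,f_H)=1/I(f_H)=V_H.$$

*Upper bound.* With $S=\sum_j\xi_j$, we have
$$V(\psi_H,f)\le\frac{(1-\alpha)E\min(S^2,\Delta^2)+\alpha\Delta^2}{(1-\alpha)^2\,\text{Prob.}\{|S|<\Delta\}^2}.$$
By Lindeberg's theorem, every sequence of allowed sums has a subsequence converging in law to $N(0,v)$ for some $0\le v\le1$. The limit of the right side is nondecreasing in $v$, and it equals $V_H$ at $v=1$. Hence $\limsup\sup_fV(\psi_H,f)\le V_H$.

*Lower bound.* Choose a symmetric density $b=u^4$, with $u$ smooth and supported in $[-1,1]$, whose variance $v$ is close to $1$. Let $\xi_j=\delta_j\zeta_j$, where the $\zeta_j$ are independent with density $b$. Let $g_S$ be the density of $S$.

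For some $c>0$ we have $|\hat b(t)|\le(1+ct^2)^{-2}$. Since $\sum_j\delta_j^2=1$, the same bound holds for $\hat g_S$. Fourier inversion then shows that $g_S$ and $g_S'$ converge uniformly to the $N(0,v)$ density and its derivative.

The usual projection identity for sums gives
$$(g_S'/g_S)(S)=E\Big[\sum_j\delta_j(b'/b)(\zeta_j)\,\Big|\,S\Big].$$
The fourth moment of this variable is bounded uniformly, because $\int b'^4/b^3\le256\int u'^4$. Hence, for every Borel set $B$,
$$\int_B\frac{g_S'^2}{g_S}\le\text{const}\cdot\Big(\int_Bg_S\Big)^{1/2}. \tag{C.1}$$

Now convolve $f_H$ with $N(0,\eta)$ and multiply the variable by $\sqrt{v/(1+\eta)}$. The resulting density $f_\eta$ is the mixture $(1-\alpha)N(0,v)+\alpha h_\eta$, where $h_\eta$ is smooth, positive, symmetric and of finite Fisher information. Moreover,
$$I(f_\eta)\le\frac{1+\eta}{vV_H}.$$

The density $f=(1-\alpha)g_S+\alpha h_\eta$ satisfies Condition 2.1. Its integrand $f'^2/f$ converges pointwise to $f_\eta'^2/f_\eta$, and it is bounded by
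$$(1-\alpha)\,g_S'^2/g_S+\alpha\,h_\eta'^2/h_\eta.$$
Since $g_S$ converges in $L^1$, (C.1) and Vitali's theorem give $I(f)\to I(f_\eta)$. Therefore $\liminf V^*\ge vV_H/(1+\eta)$. Letting $v\uparrow1$ and $\eta\downarrow0$ completes the proof.
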